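\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\title{Classical local solutions of subanalytic differential inclusions of gradient type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The inclusion $\dot x\in f(t,x)-\partial_PV(t,x)$, where $\partial_P$ is the proximal subdifferential, is studied for globally subanalytic data. The field $f$ is bounded and Lipschitz in $x$. The function $V$ is bounded below and lower semi-continuous in $x$, and it satisfies a weak finiteness condition at the initial point. No convexity or regularity is assumed. A local solution is obtained which is real-analytic for $t>0$ and satisfies the inclusion at every $t>0$. Thus there is no need to close the graph of the right-hand side or to allow chattering at the initial time. It follows that lower semi-continuous semi-algebraic functions have true steepest descent curves. It also follows that a subanalytic sweeping process with closed values is locally solvable with proximal normals exactly when the moving set approaches the initial point. Examples show that subanalyticity cannot be dropped and that continuity of $f$ is not enough.
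\end{abstract}

{\small\textbf{Keywords:} differential inclusions, existence of solutions, subanalytic sets, chattering, steepest descent, sweeping process}

\medskip
{\small\textbf{2020 Mathematics Subject Classification:} 34A60, 34A36, 32B20, 49J52}

\section{Introduction}

This paper is about the local solvability of the Cauchy problem
\begin{equation}\label{incl}
\dot x\in f(t,x)-\partial_PV(t,x),\qquad x(0)=x_0\in\R^n .
\end{equation}
Here $f$ is Lipschitz in $x$, the function $V(t,\cdot)$ is lower semi-continuous and may take the value $+\infty$, and $\partial_P$ is the proximal subdifferential in $x$. A solution is an absolutely continuous function which satisfies \eqref{incl} almost everywhere on some interval $[0,T]$. If $f=0$ and $V$ does not depend on $t$, then \eqref{incl} is a gradient flow. If $V(t,\cdot)$ is the indicator function of a moving closed set, it is Moreau's sweeping process.

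The right-hand side of \eqref{incl} may be empty, and its graph need not be closed. For convex $V$ the theory is classical (cf.~\cite{Br}), and so is the case of a fixed convex or tangentially regular set (Henry, 1973, and Cornet, 1983, cf.~\cite{He,Co}). For irregular data it is customary to enlarge the right-hand side. One may convexify it (cf.~\cite{Be,HBD}). One may also just close its graph, which leads to the limiting subdifferential and hence to inclusions with nonconvex values. Solutions of this kind were obtained by Bressan, Cellina and Colombo for concave $V$ (1989, cf.~\cite{BCC}) and by Rossi and Savar\'e under a chain rule (2006, cf.~\cite{RS}). Georgiev and Ribarska (2013, cf.~\cite{GR}) and Bivas and Ribarska (2015, cf.~\cite{BR}) proved existence for sweeping processes with limiting normals, and for a related projection process, when the data are definable in an o-minimal structure.

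The enlargement changes the problem. For $V(x_1,x_2)=-x_1+\min\{x_2,0\}$, the curve $(t,0)$ is a limit of gradient curves and solves the limiting inclusion. Yet $\partial_PV$ is empty along it, and a steeper direction is available at each of its points. This example is due to Drusvyatskiy, Ioffe and Lewis \cite{DIL}. They constructed ``near-steepest'' descent curves, and conjectured (Remark 3.8 of the arXiv version) that for semi-algebraic functions their construction gives true steepest descent curves.

A second difficulty is chattering. Ivanov, Krastanov and Ribarska \cite{IKR} ask for a necessary and sufficient condition for the solvability of an inclusion definable in an o-minimal structure, such as that of subanalytic sets, and they point to chattering as the obstacle. In their semi-algebraic example, derived from the Fuller problem, the solution leaves the origin with infinitely many switchings. Ivanov \cite{I} studies this phenomenon for two vector fields separated by a smooth surface.

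We prove that for globally subanalytic inclusions of the form \eqref{incl} both difficulties can be avoided. Suppose that near $(0,x_0)$ the field $f$ is bounded and $V$ is bounded below, and that $tV(t,y)\to0$ along some sequence $(t,y)\to(0,x_0)$ with $t>0$. Then \eqref{incl} has a solution which is real-analytic on $(0,T]$ and satisfies the inclusion at every point of this interval (Theorem \ref{main}). For autonomous gradient flows and for sweeping processes the condition on $x_0$ is also necessary, so the question from \cite{IKR} is answered for these two classes. We deduce that true steepest descent curves exist for every lower semi-continuous semi-algebraic function, from every point of its domain. This is the existence statement behind the conjecture from \cite{DIL}; we claim nothing about the particular scheme used there. We also solve the exact projected equation of Henry and Cornet on an arbitrary closed subanalytic set, for a bounded, locally Lipschitz, subanalytic field.

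Since limits of solutions of \eqref{incl} need not be solutions, we do not pass to the limit in polygons. We build a series $\sum c_jt^{\mu_j}$ term by term, finding the term of order $\mu$ by one global proximal minimization with step $t/\mu$. The exponents increase, so each minimization is controlled by the previous one. The main work is to show that the exponents tend to infinity and that a true solution follows the series.

Several ingredients have predecessors. Series with real exponents for algebraic differential equations, including the non-accumulation of the exponents, were studied by Grigoriev and Singer \cite{GS}. Formal series were used for analytic unilateral constraints by Ballard \cite{Ba}. The passage from formal to true solutions of singular ordinary differential equations goes back to Kuznetsov \cite{Ku}. Our last step follows the idea of \cite{IKR}: start near the ``bad point'', keep the trajectories away from the bad set by a Lyapunov-like function, and take a limit.

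Section \ref{prelim} recalls the required notions and facts. Section \ref{mainsec} contains a general sufficient condition for the existence of a classical solution, the main theorem and its corollaries. Section \ref{examples} gives three examples, and Section \ref{concl} closes with some remarks and open problems.

\section{Preliminaries}\label{prelim}

We begin with the notions from nonsmooth analysis.

\begin{definition}[\cite{CLSW}]
Let $V:\R^n\to\R\cup\{+\infty\}$. A vector $p$ belongs to the proximal subdifferential $\partial_PV(x)$ if $V(x)<+\infty$ and, for some $\sigma\ge0$,
$$V(y)\ge V(x)+\langle p,y-x\rangle-\sigma\|y-x\|^2\quad\text{for all $y$ near $x$.}$$
The proximal normal cone $N^P_K(x)$ is the proximal subdifferential of the indicator function of $K$. The Bouligand tangent cone $T^B_K(x)$ consists of all limits of $(x_i-x)/t_i$ with $x_i\in K$ and $t_i\searrow0$.
\end{definition}

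Clearly $\langle p,v\rangle\le0$ for $p\in N^P_K(x)$ and $v\in T^B_K(x)$. Proximal subgradients are Fr\'echet, limiting and Clarke subgradients, so a solution of \eqref{incl} also solves the corresponding larger inclusions.

\begin{definition}[\cite{DIL}]
The slope of $V$ at $x\in\dom V$ is
$$|\nabla V|(x)=\limsup_{y\to x}\frac{\max\{V(x)-V(y),0\}}{\|x-y\|}.$$
A $1$-Lipschitz curve $\gamma$ is a steepest descent curve if $V\circ\gamma$ is non-increasing and $|(V\circ\gamma)'|\ge|\nabla V|(\gamma)$ almost everywhere.
\end{definition}

The next definition describes the solutions that we construct.

\begin{definition}
A solution on $[\tau,\tau']$ is classical if it is real-analytic on $(\tau,\tau']$ and satisfies the inclusion at every point of $(\tau,\tau']$. A locally absolutely continuous solution on $[0,T)$ is forward classical if every $\tau\in[0,T)$ is the left end of an interval on which it is classical.
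\end{definition}

A forward classical solution is analytic outside a closed set of times. This set contains no strictly decreasing sequence, so it is countable.

\begin{definition}[\cite{DM}]
A subset of $\R^N$ is definable (globally subanalytic) if its image under $x\mapsto x/\sqrt{1+\|x\|^2}$ is subanalytic in $\R^N$. A mapping is definable if its graph is definable; points where it equals $+\infty$ are left out of the graph. A set or a mapping is locally definable if its restriction to every bounded box is definable.
\end{definition}

The definable sets form an o-minimal structure. In particular, they are stable under Boolean operations and projections. Semi-algebraic sets are definable. Subanalytic subsets of $\R^N$ and analytic mappings on $\R^N$ are locally definable.

An \emph{arc} is a definable mapping $(0,\varepsilon)\to\R^N$. Statements about an arc are meant for all sufficiently small $t>0$. We write $\fr S=\overline S\setminus S$. We shall use the following standard facts.

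\begin{thm}[\cite{vdD}, \cite{DM}, \cite{M}]\label{facts}\leavevmode
\begin{enumerate}[(i)]
\item Every arc $\gamma$ is the sum of a convergent Puiseux series $\sum_{i\ge i_0}a_it^{i/q}$. Its least exponent with a nonzero coefficient is denoted by $\ord\gamma$, and $\ord0=+\infty$.
\item A definable family of nonempty sets has a definable selection. Every point of the closure of a definable set is the limit of an arc in this set.
\item If $g:(0,\varepsilon)\times P\to\R^N$ is definable, then $\ord g(\cdot,p)$, $p\in P$, takes finitely many values.
\item A definable set $S$ is a finite union of analytic cells, on each of which a given definable function on $S$ is analytic. A cell is a locally closed analytic submanifold. Its projection on the first $m$ coordinates is a cell; this projection is open and has an analytic right inverse. If $S\neq\emptyset$, then $\dim\fr S<\dim S$.
\item If $Z\subseteq(0,1)\times\R^N$ is definable and its fibres over $(0,1)$ are closed, then its part over $(0,\varepsilon]$ is closed in $(0,\varepsilon]\times\R^N$ for some $\varepsilon>0$.
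\item (\L ojasiewicz inequality.) Let $S$ be bounded, locally closed and definable, with $\fr S\ne\emptyset$. If $h:S\to(0,+\infty)$ is continuous and definable, then $h\ge c\dist(\cdot,\fr S)^m$ for some $c,m>0$.
\end{enumerate}
\end{thm}

Termwise differentiation shows that, for every arc $w$,
\begin{equation}\label{euler}
\ord w\ge\mu\quad\Longrightarrow\quad\ord(t\dot w)\ge\mu\ \text{ and }\ \ord(t\dot w-\mu w)>\mu .
\end{equation}

Finally, we need the following part of the theorem of Kurdyka and Paw\l ucki on $\Lambda_p$-regular stratifications, with $p=2$.

\begin{thm}[\cite{KP}]\label{regular}
Every bounded definable subset of $\R^N$ is a finite union of sets, each of which is, in suitable linear coordinates, the graph of a definable Lipschitz mapping $\varphi:\Omega\to\R^{N-d}$ of class $C^2$, where $\Omega\subseteq\R^d$ is open and
$$\|D^2\varphi(\xi)\|\le\frac{C}{\dist(\xi,\partial\Omega)}\quad\text{for all }\xi\in\Omega .$$
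\end{thm}

\section{Main result}\label{mainsec}

We first isolate the properties of \eqref{incl} on which the construction rests. The initial point is the origin, and the variable $u$ stands for $t\dot x$. We say that an arc $(y,u)$ lies in a set $\Pi\subseteq(0,1)\times\R^n\times\R^n$ if $(t,y(t),u(t))\in\Pi$. The fibre of $\Pi$ over $t$ is denoted by $\Pi(t)$.

\begin{definition}\label{family}
A definable family $\{\Pi_b\}_{b\ge0}$ of subsets of $(0,1)\times\R^n\times\R^n$ is a resolvent family if:
\begin{enumerate}[(i)]
\item $\Pi_b\subseteq\Pi_{b'}$ for $b\le b'$, and the set $\{(b,x,u):(t,x,u)\in\Pi_b\}$ is closed for each $t$;
\item there is $L\ge0$ such that, whenever $(t,x,u),(t,x',u')\in\Pi_b$,
$$\langle u-u',x-x'\rangle\le(b+L)\|x-x'\|^2;$$
\item if $0\le b<\mu$, $(y,u)$ is an arc of positive order in $\Pi_b$, and $r$ is an arc with $\ord r\ge\mu$, then there is an arc $(y+w,\widetilde u)$ in $\Pi_\mu$ with
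$$\ord w\ge\mu,\qquad\ord(\widetilde u-u-r-\mu w)>\mu .$$
\end{enumerate}
\end{definition}

Condition (iii) says that an implicit Euler step of length $t/\mu$ can be made to leading order, at the price of passing from $\Pi_b$ to $\Pi_\mu$. The following proposition shows that a single value of $b$ is enough in the end.

\begin{prop}\label{abstract}
Let $\{\Pi_b\}$ be a resolvent family. Suppose that, for some numbers $\nu>b\ge0$, the set $\Pi_b$ contains an arc of order at least $\nu$. Then there exist $B,T>0$ and an absolutely continuous function $x:[0,T]\to\R^n$, analytic on $(0,T]$, such that
$$(t,x(t),t\dot x(t))\in\Pi_B\ \text{ for all }t\in(0,T],\qquad\|x(t)\|+t\|\dot x(t)\|=O(t^\nu).$$
\end{prop}

\begin{proof}
For a positive integer $q$, the sets $\{(s,x,qu):(s^q,x,u)\in\Pi_{b/q}\}$ form a resolvent family with constant $qL$. This is the change of time $t=s^q$. It multiplies $b$ and all orders by $q$, and it preserves the conclusion. Hence we may assume that $\nu>1$.

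\medskip
\noindent\emph{Step 1: a formal series.}
For a finite sum $\gamma$ of monomials $ct^\mu$ with $c\in\R^n$ and positive rational $\mu$, put
$$e(\gamma,b)=\ord\,\min\big\{1,\dist\big((\gamma(t),t\dot\gamma(t)),\Pi_b(t)\big)\big\}.$$
For fixed $\gamma$ this takes finitely many values, by Theorem \ref{facts}(iii). Call $\gamma$ admissible if $e(\gamma,b)>b$ for some $b$, and let $\mu(\gamma)$ be the largest value of $e(\gamma,b)$ over such $b$. By assumption, $\gamma_0=0$ is admissible and $\mu(\gamma_0)\ge\nu$.

Let $\gamma$ be admissible with $\mu=\mu(\gamma)<+\infty$. Then $\mu$ is rational, and for some $b<\mu$ there is an arc $(y,u)=(\gamma,t\dot\gamma)+O(t^\mu)$ in $\Pi_b$. By \eqref{euler}, the arc $r=t\dot y-u$ has order at least $\mu$. Take $w$ and $\widetilde u$ from Definition \ref{family}(iii), and put $\widetilde y=y+w$. Again by \eqref{euler},
$$t\dot{\widetilde y}-\widetilde u=(t\dot w-\mu w)-(\widetilde u-u-r-\mu w)$$
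has order greater than $\mu$. Choose $c\in\R^n$ so that $\widetilde\gamma=\gamma+ct^\mu$ satisfies $\ord(\widetilde y-\widetilde\gamma)>\mu$. Since $(\widetilde y,\widetilde u)$ lies in $\Pi_\mu$, we get $e(\widetilde\gamma,\mu)>\mu$. Thus $\widetilde\gamma$ is admissible and $\mu(\widetilde\gamma)>\mu(\gamma)$. In particular, $c\ne0$.

We iterate this, starting from $\gamma_0$. If we reach a sum $\gamma$ with $\mu(\gamma)=+\infty$, then $x=\gamma$ has the required properties, because the fibres $\Pi_b(t)$ are closed. Otherwise we obtain rational numbers $\nu\le\mu_0<\mu_1<\dots$, vectors $c_j\ne0$ and numbers $b_k<\mu_k$ such that the sums $\gamma_k=\sum_{j<k}c_jt^{\mu_j}$ satisfy
\begin{equation}\label{approx}
\dist\big((\gamma_k,t\dot\gamma_k),\Pi_{b_k}(t)\big)=O(t^{\mu_k})\quad\text{for every }k.
\end{equation}
Put $\bar\mu=\lim\mu_k\in(1,+\infty]$, $a_j=(0,c_j,\mu_jc_j)$ and
$$\zeta_k(t)=(t,\gamma_k(t),t\dot\gamma_k(t))=(t,0,0)+\sum_{j<k}a_jt^{\mu_j}.$$

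\medskip
\noindent\emph{Step 2: sets which follow the series.}
Call a definable set $S\subseteq\R^{1+2n}$ \emph{adherent} if $\dist(\zeta_k(t),S)=O(t^{\mu_k})$ for every $k$. This estimate for one $k$ implies the estimate for all smaller $k$. Hence, if a finite union of definable sets is adherent, then so is one of them.

A set $S$ is adherent if and only if, for every large $k$, it contains an \emph{approximating arc}
$$\sigma_k(t)=(t,y_k(t),u_k(t))=\zeta_k(t)+O(t^{\mu_k}).$$
Indeed, a definable selection gives an arc in $S$ within $O(t^{\mu_k})$ of $\zeta_k$. Its first coordinate is $t+O(t^{\mu_k})$. As $\mu_k>1$ and $\zeta_k$ is Lipschitz, we may take this coordinate as the parameter without changing the estimate. By \eqref{euler}, every approximating arc satisfies
\begin{equation}\label{residual}
t\dot y_k-u_k=O(t^{\mu_k}).
\end{equation}

Consider the set
$$Z=\big\{(t,x,u)\in\Pi_{\min\{\bar\mu,1/t\}}:\ t\le\varepsilon,\ \|(x,u)\|\le(\|a_0\|+1)t^{\mu_0}\big\}$$
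and the function $\beta(\zeta)=\min\{b:\zeta\in\Pi_b\}$ on it. By Definition \ref{family}(i) and Theorem \ref{facts}(v), we can fix $\varepsilon\in(0,1)$ so that $Z\cup\{0\}$ is compact and $\beta$ is lower semi-continuous on $Z$. By \eqref{approx}, for every $k\ge1$ there is a $k$-th approximating arc in $Z\cap\Pi_{b_k}$. Thus $Z$ is adherent.

Call a set \emph{minimal} if it is an adherent subset of $Z$ of the least possible dimension. An adherent subset of a minimal set is minimal.

Let $S$ be minimal. Then $0\in\fr S\subseteq Z\cup\{0\}$ and $\dim\fr S<\dim S$. Since $\{0\}$ is not adherent, neither is $\fr S$. So $\ord\dist(\zeta_{k_0},\fr S)<\rho<\mu_{k_0}$ for some $k_0$ and $\rho$. For $k\ge k_0$, every approximating arc $\sigma_k$ differs from $\zeta_{k_0}$ by $O(t^{\mu_{k_0}})$. Therefore
\begin{equation}\label{far}
\dist(\sigma_k(t),\fr S)\ge t^\rho\quad\text{for all }k\ge k_0,\qquad\text{where }\rho<\bar\mu\text{ does not depend on }k.
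\end{equation}

\medskip
\noindent\emph{Step 3: the exponents tend to infinity.}
Suppose that $\bar\mu<+\infty$. Choose a minimal set $S$ which is a graph $\zeta''=\varphi(\zeta')$, $\zeta'\in\Omega$, as in Theorem \ref{regular}, and approximating arcs $\sigma_k$ in $S$. Fix $m\ge k_0$ with $2\mu_m-\rho>\bar\mu$, and write $\sigma=\sigma_m$.

Since $\varphi$ is Lipschitz, \eqref{far} gives $\dist(\sigma'(t),\partial\Omega)\ge ct^\rho$ with $c>0$. Define linear maps
$$P(t)\zeta=\zeta''-D\varphi(\sigma'(t))\zeta'.$$
The kernel of $P(t)$ is the tangent space of $S$ at $\sigma(t)$. The arc $P$ is bounded, so $P(t)=P_0+O(t^\delta)$ with $\delta>0$. For $k>m$ we have $\sigma_k-\sigma=O(t^{\mu_m})=o(t^\rho)$. Taylor's formula gives $P(\sigma_k-\sigma)=O(t^{2\mu_m-\rho})$, and hence
$$P(\zeta_k-\sigma)=O(t^{\mu_k}).$$
Fix $l>m$ with $\mu_l+\delta>\bar\mu$. For all $k>l$ we obtain
$$P(\sigma-\zeta_l)=\sum_{j=l}^{k-1}P_0a_j\,t^{\mu_j}+O(t^{\mu_k}).$$
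The left-hand side is one fixed arc, and its Puiseux series has only finitely many exponents below $\bar\mu$. Consequently, there is $j_0$ such that $P_0a_j=0$ for all $j\ge j_0$.

We claim that
\begin{equation}\label{linear}
(0,\xi,\eta)\in\ker P_0\quad\Longrightarrow\quad\langle\eta,\xi\rangle\le(\bar\mu+L)\|\xi\|^2 .
\end{equation}
Such a vector $a$ is the limit of the vectors $(a',D\varphi(\sigma'(t))a')$, which are tangent to $S$ at $\sigma(t)$. The vector $\dot\sigma(t)$ is also tangent, and it tends to $(1,0,0)$. Subtracting a small multiple of it, we represent $a$ as a limit of tangent vectors whose $t$-component is zero. The coordinate $t$ is a submersion on $S$ at $\sigma(t)$, so each of these vectors is the velocity of a $C^1$ curve in a fibre of $S\subseteq\Pi_{\bar\mu}$. By Definition \ref{family}(ii), they satisfy the inequality in \eqref{linear}, and so does their limit.

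Put $K=\bar\mu+L+1$, and suppose that a finite sum $\sum_{j\ge j_0}\alpha_j(K-\mu_j)c_j$ vanishes. Then $(0,\xi,\eta)=\sum\alpha_ja_j$ satisfies $\eta=K\xi$. By \eqref{linear}, $\sum\alpha_jc_j=\xi=0$. Hence the rule $(K-\mu_j)c_j\mapsto c_j$, $j\ge j_0$, defines a linear operator on a subspace of $\R^n$. Since $c_j\neq0$, this operator has infinitely many eigenvalues $1/(K-\mu_j)$. The contradiction proves that $\bar\mu=+\infty$.

\medskip
\noindent\emph{Step 4: a vector field.}
We shall use the following observation three times:
\begin{equation}\label{loj}
\begin{array}{l}
\text{if $S$ is minimal and $h:S\to(0,+\infty)$ is definable, then the set}\\
\text{$\{(t,x,u)\in S:h(t,x,u)\ge t^N\}$ is minimal for some integer $N\geq 1$.}
\end{array}
\end{equation}
To prove it, pass to an adherent cell in $S$ on which $h$ is continuous. By Theorem \ref{facts}(vi) and \eqref{far}, approximating arcs in this cell satisfy $h(\sigma_k(t))\ge t^N$ for all large $k$, with $N$ independent of $k$.

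First we bound $\beta$. Take a minimal set $S_1$ on which $\beta$ is continuous. For $\zeta\in S_1$, let $h(\zeta)$ be the minimum of $1$ and the distance from $\zeta$ to
$$\{\theta\in Z:\beta(\theta)\le\beta(\zeta)-1\}\cup\{\theta\in S_1:\beta(\theta)\ge\beta(\zeta)+1\}.$$
This function is positive, because $\beta$ is lower semi-continuous on $Z$ and continuous on $S_1$. By \eqref{loj}, there are approximating arcs $\sigma_k$ in $S_1$ with $h(\sigma_k)\ge t^N$. Fix $m\ge1$ with $\mu_m>N$. The arc $\sigma_m$ is within $O(t^{\mu_m})$ of $Z\cap\Pi_{b_m}$, so $\beta(\sigma_m)<b_m+1$. It is also within $O(t^{\mu_m})$ of $\sigma_k$ for every $k>m$, so $\beta(\sigma_k)<B:=b_m+2$. Hence $S_1\cap\Pi_B$ is minimal.

Next we obtain tangency. Take a minimal analytic cell $S_2\subseteq S_1\cap\Pi_B$, and let $M_2$ be its projection on the $(t,x)$-space. Now let $h(t,x,u)$ be the distance from the vector $(t,u)$ to the tangent space of $M_2$ at $(t,x)$. Along an approximating arc in $S_2$ the vector $(t,t\dot y_k)$ is tangent, so $h(\sigma_k)=O(t^{\mu_k})$ by \eqref{residual}. As $\mu_k\to+\infty$, \eqref{loj} shows that the set $\{h>0\}$ is not adherent. Thus $\{h=0\}$ contains a minimal analytic cell $S$.

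The cells $S$ and $S_2$ have the same dimension. Hence $S$ is open in $S_2$, and its projection $M$ is open in $M_2$. Choose an analytic mapping $U:M\to\R^n$ with $(t,x,U(t,x))\in S$. Then $(1,U/t)$ is an analytic vector field tangent to $M$.

\medskip
\noindent\emph{Step 5: a trajectory.}
Apply \eqref{loj} to $S$ and $h(t,x,u)=\dist((t,x),\fr M)$, and let $N$ be the resulting integer. Fix $\lambda>\max\{N,B+L\}$ and $k$ with $\mu_k>\lambda$. We get an arc $(y,u)$ in $S$ and numbers $C>0$, $T\in(0,1)$ such that $y$ is analytic on $(0,T]$ and, on this interval,
$$\dist((t,y(t)),\fr M)\ge t^N,\qquad\|t\dot y-u\|\le Ct^{\mu_k},\qquad B+L+Ct^{\mu_k-\lambda}<\lambda .$$
Consider the tube
$$H=\{(t,x)\in M:\ t\le T,\ \|x-y(t)\|\le t^\lambda\}.$$
Since $t^\lambda<t^N$, the set $H\cap\{t\ge\tau\}$ is compact for every $\tau>0$.

Let $(t,x(t))$ be a trajectory of the vector field, and put $d=\|x-y\|$. Both $(t,x,t\dot x)$ and $(t,y,u)$ belong to $\Pi_B$. Definition \ref{family}(ii) gives
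$$t\dot d\le(B+L)d+Ct^{\mu_k}\qquad\text{whenever }d>0 .$$
So the function $t^{-\lambda}d$ has a negative derivative whenever it equals $1$. Therefore a trajectory which starts in $H$ stays in $H$, and it exists up to time $T$.

Let $E_\tau$ be the set of positions at time $T$ of the trajectories which start in $H$ at time $\tau$. These sets are nonempty and compact, and they decrease as $\tau\searrow0$. The trajectory through a point of their intersection is defined on all of $(0,T]$. It is analytic, and $(t,x(t),t\dot x(t))\in S\subseteq Z\cap\Pi_B$. By the definition of $Z$, we have $\|x\|+t\|\dot x\|=O(t^{\nu})$. In particular, $x$ extends to an absolutely continuous function with $x(0)=0$.
\end{proof}

Global proximal subgradients form a resolvent family. This gives the main result.

\begin{thm}\label{main}
Let $D$ be a closed ball centred at $x_0$, and let $V:(0,1)\times D\to\R\cup\{+\infty\}$ and $f:(0,1)\times D\to\R^n$ be definable. Assume that:
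\begin{enumerate}[(a)]
\item $V$ is bounded below and lower semi-continuous in $x$;
\item $f$ is bounded and Lipschitz in $x$, uniformly in $t$;
\item there are $t_i\searrow0$ and $y_i\to x_0$ with $t_iV(t_i,y_i)\to0$.
\end{enumerate}
Then \eqref{incl} has a classical solution $x$ on some interval $[0,T]$. There is $B>0$ such that, for all $t\in(0,T]$ and $y\in D$,
\begin{equation}\label{prox}
V(t,y)\ge V(t,x(t))+\big\langle f(t,x(t))-\dot x(t),\,y-x(t)\big\rangle-\frac{B}{2t}\|y-x(t)\|^2 .
\end{equation}
Moreover, $\|x(t)-x_0\|+t\|\dot x(t)\|=O(t^\nu)$ for some $\nu>0$. If $V$ does not depend on $t$ and $V(x_0)<+\infty$, one can take $\nu>\frac12$.
\end{thm}

\begin{proof}
We may assume that $x_0=0$. Let $\Pi_b$ be the set of all $(t,x,u)$ such that $x\in D$, $V(t,x)<+\infty$ and
\begin{equation}\label{Pi}
tV(t,z)\ge tV(t,x)+\langle tf(t,x)-u,z-x\rangle-\tfrac b2\|z-x\|^2\quad\text{for all }z\in D .
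\end{equation}
This family is definable. Condition (i) of Definition \ref{family} follows from the lower semi-continuity of $V(t,\cdot)$ and the continuity of $f(t,\cdot)$. Adding the inequalities \eqref{Pi} for two points of $\Pi_b(t)$, we get
$$\langle u-u',x-x'\rangle\le b\|x-x'\|^2+t\langle f(t,x)-f(t,x'),x-x'\rangle .$$
This is condition (ii), with $L$ the Lipschitz constant of $f$.

Let $b$, $\mu$, $(y,u)$ and $r$ be as in condition (iii), and put $p=tf(t,y)-u$. Choose definably a minimizer $w=w(t)$ of
$$G(w)=tV(t,y+w)-tV(t,y)-\langle p-r,w\rangle+\tfrac\mu2\|w\|^2,\qquad y+w\in D .$$
By \eqref{Pi},
$$0=G(0)\ge G(w)\ge\langle r,w\rangle+\tfrac{\mu-b}{2}\|w\|^2 .$$
Thus $\|w\|\le2\|r\|/(\mu-b)$ and $\ord w\ge\mu$. With $\widetilde y=y+w$, the minimality of $w$ reads
$$tV(t,z)\ge tV(t,\widetilde y)+\langle p-r-\mu w,z-\widetilde y\rangle-\tfrac\mu2\|z-\widetilde y\|^2\quad\text{for all }z\in D .$$
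Hence the arc $(\widetilde y,\widetilde u)$ lies in $\Pi_\mu$, where
$$\widetilde u=u+r+\mu w+t\big(f(t,\widetilde y)-f(t,y)\big).$$
The last term has order at least $\mu+1$. This proves condition (iii).

It remains to find a first arc. By (c) and Theorem \ref{facts}(ii), there is an arc $z(t)\to0$ with $tV(t,z(t))\to0$. For $b\in(0,1]$ and small $t$, choose a minimizer $y_b(t)$ of $tV(t,\cdot)+\frac b2\|\cdot\|^2$ on $D$, definably in $(t,b)$. Then
$$\tfrac b2\|y_b(t)\|^2\le tV(t,z(t))+\tfrac b2\|z(t)\|^2-t\inf V\longrightarrow0,$$
so $\ord y_b>0$. By Theorem \ref{facts}(iii), the number $\nu=\min\{1,\min_b\ord y_b\}$ is positive. If $V$ does not depend on $t$ and $V(0)<+\infty$, then
$$\tfrac b{2t}\|y_b(t)\|^2\le V(0)-V(y_b(t))\le o(1)$$
by lower semi-continuity, and so $\nu>\frac12$.

For $0<b<\nu$, the arc $(y_b,\,by_b+tf(t,y_b))$ lies in $\Pi_b$ and has order at least $\nu$. Proposition \ref{abstract} now gives a function $x$ which satisfies \eqref{prox}. After decreasing $T$, it stays in the interior of $D$. Then $f(t,x(t))-\dot x(t)\in\partial_PV(t,x(t))$ for all $t\in(0,T]$.
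\end{proof}

Our first corollary concerns gradient flows.

\begin{corol}\label{descent}
Let $V:\R^n\to\R\cup\{+\infty\}$ be lower semi-continuous and locally definable. Consider the problem $\dot x\in-\partial_PV(x)$, $x(0)=x_0$.
\begin{enumerate}[(i)]
\item It has a solution if and only if $x_0\in\overline{\dom V}$, and then it has a classical one.
\item If $x_0\in\dom V$, it has a forward classical solution on an interval $[0,T)$ along which $V$ is non-increasing and, outside a countable set of times,
\begin{equation}\label{slope}
\|\dot x(t)\|=|\nabla V|(x(t)),\qquad\frac{d}{dt}V(x(t))=-\|\dot x(t)\|^2 .
\end{equation}
If $V$ is bounded below, one can take $T=+\infty$.
\item The solution in (ii), parametrized by arc length, is a steepest descent curve. Its length is positive if $|\nabla V|(x_0)>0$.
\end{enumerate}
\end{corol}

\begin{proof}
(i) The condition is clearly necessary. It implies (c), since we can choose $y_i\in\dom V$ first and $t_i$ afterwards.

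(ii) Let $x$ be given by Theorem \ref{main}. Use \eqref{prox} at time $t$ with $y=x(s)$, and at time $s$ with $y=x(t)$. Letting $s\to t$, we obtain the second equality in \eqref{slope}. It implies $\|\dot x\|\le|\nabla V|(x)$. The opposite inequality holds because $-\dot x\in\partial_PV(x)$.

With $y=x_0$, \eqref{prox} gives $V(x(t))\le V(x_0)+O(t^{2\nu-1})$, where $\nu>\frac12$. Hence
\begin{equation}\label{energy}
V(x(t))+\int_s^t\|\dot x\|^2\le V(x(s))\qquad\text{for }0\le s\le t .
\end{equation}
By Zorn's lemma, there is a maximal forward classical solution on $[0,T)$ which satisfies \eqref{energy}, and \eqref{slope} outside a countable set. Suppose that $V$ is bounded below and $T<+\infty$. Then $\dot x\in L^2(0,T)$, so $x$ extends absolutely continuously to $T$. By lower semi-continuity, \eqref{energy} holds for $t=T$. The local construction at $x(T)$ contradicts maximality.

(iii) The length $\ell(t)=\int_0^t\|\dot x\|$ maps the exceptional times and the zeros of $\dot x$ onto a null set. At the other times, \eqref{slope} gives $dV/d\ell=-|\nabla V|$. If $x$ is constant, then \eqref{slope} gives $|\nabla V|(x_0)=0$.
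\end{proof}

The second corollary concerns sweeping processes and projected equations.

\begin{corol}\label{sweeping}
Let $C:[0,T_0]\rightrightarrows\R^n$ have nonempty closed values and a locally definable graph. Let $f:[0,T_0]\times\R^n\to\R^n$ be locally definable, bounded, and locally Lipschitz in $x$ uniformly in $t$. Consider the problem
$$\dot x\in f(t,x)-N^P_{C(t)}(x),\qquad x(0)=x_0 .$$
\begin{enumerate}[(i)]
\item It has a solution if and only if $\liminf_{t\searrow0}\dist(x_0,C(t))=0$, and then it has a classical one.
\item If $C$ is Lipschitz for the Hausdorff distance and $x_0\in C(0)$, it has a Lipschitz forward classical solution on $[0,T_0)$.
\item If in addition $C(t)\equiv K$, then, outside a countable set of times, the velocity $\dot x(t)$ of this solution is the unique nearest point to $f(t,x(t))$ in $T^B_K(x(t))$.
\end{enumerate}
\end{corol}

\begin{proof}
(i) For the indicator function of $C(t)$, the stated condition is exactly (c). It is necessary because $x(t)\in C(t)$ for almost every $t$.

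(ii) Let $\kappa$ be the Lipschitz constant of $C$. Let $t$ be an interior point of an interval on which $x$ is classical, and put $p=f(t,x(t))-\dot x(t)$. The point $x(t-h)$ is within $\kappa h$ of $C(t)$. The proximal normal inequality gives $-\langle p,\dot x(t)\rangle\le\kappa\|p\|$ as $h\searrow0$. Hence $\|p\|\le\kappa+\sup\|f\|$.

Thus all forward classical solutions have a common Lipschitz constant. If a maximal one ended at $T<T_0$, it would have a limit in $C(T)$, and (i) would extend it.

(iii) At a time $t$ as above, both $\dot x$ and $-\dot x$ belong to $T^B_K(x)$, so $\langle p,\dot x\rangle=0$. For every $v\in T^B_K(x)$,
$$\|f-v\|^2=\|p\|^2+2\langle p,\dot x-v\rangle+\|\dot x-v\|^2\ge\|f-\dot x\|^2+\|\dot x-v\|^2 .\qedhere$$
\end{proof}

Finally, we treat monotone right-hand sides of either sign. Part (i) strengthens the theorem from \cite{BCC} for subanalytic potentials. Part (ii) is a regularity result, since the solution there is unique.

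\begin{corol}\label{monotone}
Let $x_0$, $D$ and $f$ be as in Theorem \ref{main}.
\begin{enumerate}[(i)]
\item Let $W:\R^n\to\R$ be convex and locally definable, and let $F$ be any mapping with $\emptyset\ne F(x)\subseteq\partial W(x)$ for all $x$. Then $\dot x\in f(t,x)+F(x)$ has a classical solution starting from $x_0$.
\item Let $A:\R^n\rightrightarrows\R^n$ be maximal monotone with a definable graph, and let $x_0\in\overline{\dom A}$. Then $\dot x\in f(t,x)-A(x)$ has a locally unique solution starting from $x_0$, and this solution is classical on some interval $[0,T]$.
\end{enumerate}
\end{corol}

\begin{proof}
(i) Apply Theorem \ref{main} to $V=-W$. If $p\in\partial_PV(x)$ and $\xi\in\partial W(x)$, then $\langle\xi+p,y-x\rangle\le\sigma\|y-x\|^2$ for all $y$ near $x$. Hence $\xi=-p$ and $F(x)=\{-p\}$.

(ii) Let $x_0=0$, and for every $b$ put
$$\Pi_b=\{(t,x,u):x\in D,\ tf(t,x)-u\in tA(x)\}.$$
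Conditions (i) and (ii) of Definition \ref{family} are immediate. For (iii), put $p=tf(t,y)-u$. By Minty's theorem (cf.~\cite{Br}), there is a unique $w$ with $p-r-\mu w\in tA(y+w)$. Monotonicity gives $\|w\|\le\|r\|/\mu$, and $\widetilde u$ is defined as in the proof of Theorem \ref{main}.

The arc $y(t)=(I+tA)^{-1}(0)$ tends to $0$ (cf.~\cite{Br}). So $(y,\,y+tf(t,y))$ is an arc of positive order in $\Pi_0$, and Proposition \ref{abstract} applies. Uniqueness follows from monotonicity and Gronwall's inequality.
\end{proof}

\section{Examples}\label{examples}

In all three examples $x_0=0$. The first one shows that the series from the proof of Proposition \ref{abstract} may diverge, so the solution cannot in general be found among the arcs.

\begin{example}
Let $n=1$, $f=1$ and $V(t,x)=x^2/(2t^2)$. Theorem \ref{main} applies, and \eqref{incl} is the Euler-type equation $x=t^2(1-\dot x)$. Its only formal Puiseux solution of positive order is $\sum_{k\ge2}(-1)^k(k-1)!\,t^k$. Hence no solution is definable.
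\end{example}

The second example shows that Lipschitz continuity of $f$ cannot be replaced by continuity, even for semi-algebraic data.

\begin{example}
Let $J$ be the rotation of $\R^2$ through the angle $\pi/2$, and put
$$V(t,x)=-t^2(|x_1|+|x_2|),\qquad f(t,x)=\frac{10\,t^2Jx}{t^3+\|x\|^2},\qquad f(0,x)=0 .$$
Since $\|f(t,x)\|\le5\sqrt t$, the field $f$ is continuous. For $t>0$, the set $\partial_PV(t,x)$ is empty on the coordinate axes and equals $\{-t^2(\sgn x_1,\sgn x_2)\}$ elsewhere. Hence every solution satisfies
$$t^2\le\frac d{dt}\|x\|\le\sqrt2\,t^2\ \text{ a.e.},\qquad\frac{t^3}{3}\le\|x(t)\|\le\frac{\sqrt2\,t^3}{3}.$$
For $t\le1$ its angular velocity is therefore at least $(5-3\sqrt2)/t>0$. So every solution crosses the axes infinitely often as $t\searrow0$, and its velocity jumps at each crossing. There is no classical solution.
\end{example}

The last example shows that without definability there may be no solution at all.

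\begin{example}
Let $K_1,K_2,\dots$ be pairwise disjoint open convex sectors in $\R^2$ with vertex $0$, and let $I_j=(2^{-j},2^{-j+1})$. Put $f=0$ and $d_j=\dist(\cdot,\R^2\setminus K_j)$, and define the locally Lipschitz function
$$V(t,x)=-\sum_{j\ge1}\dist(t,\R\setminus I_j)\,d_j(x).$$
For $t\in I_j$, the set $\partial_PV(t,x)$ is $\{0\}$ outside $\overline{K_j}$ and is empty on the boundary of $K_j$. Thus, up to a null set of times, a solution moves only when $t\in I_j$ and $x(t)\in K_j$ for the same $j$.

The function $d_j$ is concave on $K_j$, and there $\dot x$ is a nonnegative multiple of a supergradient of $d_j$. By the chain rule for concave functions, $d_j(x(t))$ does not decrease. Hence a solution which enters a sector never leaves it, and so it moves during at most one of the intervals $I_j$. Then $x=0$ on $I_j$ for all large $j$. This is impossible, because $\partial_PV(t,0)$ is empty for $t\in I_j$.
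\end{example}

\section{Concluding remarks}\label{concl}

Theorem \ref{main} separates subanalytic inclusions of gradient type from inclusions such as the Fuller example of \cite{IKR}. Under its hypotheses, one can always leave the initial point along a single analytic trajectory. The Lyapunov-like function which keeps this trajectory away from the ``bad points'' is not assumed to exist. It is the function $t^{-\lambda}\|x-y(t)\|$ from Step 5, and it is produced from the data. The general problem from \cite{IKR}, for arbitrary definable right-hand sides, is not addressed here.

We end with two open problems.

1. Does Theorem \ref{main} hold in every o-minimal structure, with $C^1$ in place of analytic? The results on limiting normals in \cite{GR,BR} have this generality. Our proof uses Puiseux expansions and the \L ojasiewicz inequality.

2. Can the global solutions in Corollaries \ref{descent} and \ref{sweeping} be chosen with finitely many switchings on each compact interval? Our construction excludes decreasing sequences of switching times, but it does not exclude bounded increasing ones.

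\end{document}
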